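# Real-time Estimation on Random Access Channels: Periodic Thinning and a Decentralized Lower Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ independent Gaussian random walks with increment variance $\sigma^2$, tracked over a collision channel with one bit of collision feedback per slot. Chen, Liao and Saeedi Bidokhti proposed error-based thinning for this problem and found its normalized average estimation error (NAEE) to be approximately $\frac e6\sigma^2\approx0.453\sigma^2$. We give a decentralized policy for the same channel, feedback and estimator, and prove that its NAEE converges, as $M\to\infty$, to a value below $0.3635\sigma^2$. This is also below the value $0.371\sigma^2$ that their formula gives with the best published collision resolution algorithm known to us for this feedback. We further prove that, when the receiver holds the last delivered sample, every decentralized policy has NAEE at least $\frac8{33}\sigma^2$. For this receiver, the new policy is therefore asymptotically within a factor $3/2$ of optimal. The bounds are extended to ternary feedback and to networks with finitely many variance classes. The exact optimum remains open.

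## I. Introduction

### A. Motivation

When many sensors share a channel, each sensor knows how useful its own update would be, but not which other sensors have useful updates. Chen, Liao and Saeedi Bidokhti [1] address this with error-based thinning (EbT). A node becomes active as soon as its error crosses a threshold, and active nodes contend by slotted ALOHA.

Under two simplifying assumptions and a Brownian approximation, they obtain the NAEE

$$\frac{\sigma^2}{6C}, \tag{1}$$

where $C$ is the throughput of the access protocol. Their main theorem is the case $C=1/e$.

Formula (1) suggests that the only remaining task is to choose a better access protocol. We ask whether designing sampling and access together does better, and how far any decentralized design can go.

### B. Related Work

The relevant literature falls into three groups.

**Sampling.** For one Wiener process, threshold sampling has one third of the error of periodic sampling at the same rate [2]. Sun, Polyanskiy and Uysal [3] treat channels with random delay. We use their device of expressing the accumulated error through a fourth moment. Checking a threshold only at periodic instants is a known technique in event-triggered control [4].

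**Collision resolution.** Tree algorithms go back to Capetanakis [5] and to Tsybakov and Mikhailov. The clipped form used here is due to Gallager (see [6]) and to Tsybakov and Mikhailov [7]. For Poisson traffic, the highest published throughputs known to us are $0.4493$ with collision/no-collision feedback [8] and $0.4878$ with idle/success/collision feedback [9]. In (1) they give $0.3709\sigma^2$ and $0.3417\sigma^2$. Bernoulli populations are known to allow higher throughput [10], [11]. Our lower bound adapts the genie with which Molle [10] bounded the Poisson capacity by $0.6731$.

**Estimation over a shared channel.** Event-triggered integrators under specific access protocols are analyzed in [12], [13]. Static sources are treated in [14], with a centralized scheme as the lower bound. Talli et al. [15] combine frame-wise thresholds with irregular repetition slotted ALOHA and report simulated errors about 30% below round robin. Their receiver cancels interference, which our model excludes. For the model of [1], we know of no earlier lower bound above $\sigma^2/6$ that covers signal-dependent policies.

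### C. Contributions

We propose *periodic error-based thinning* (PEbT). A node compares its error with the threshold only once per frame, so that it is active with a probability $p$ that stays fixed as $M$ grows. Collisions are resolved by splitting on node labels. Waiting for the next check makes the samples less well timed, but a Bernoulli population is cheaper to resolve than a Poisson stream. For suitable $p$ the second effect is larger.

- With binary feedback, the limiting NAEE of PEbT is below $0.3635\sigma^2$ (Theorem 1). The proof uses neither of the simplifying assumptions of [1].
- With the last-sample estimator, every decentralized policy has NAEE at least $\frac8{33}\sigma^2$, for every $M$ (Theorem 2). For arbitrary estimators and packet contents we prove the weaker bound $\sigma^2/16$ (Proposition 2).
- With ternary feedback, the upper bound improves to $0.3406\sigma^2$ (Theorem 3).
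- With finitely many variance classes, the bounds of Theorems 1 and 2 hold asymptotically with $\sigma$ replaced by the mean standard deviation (Theorem 4). Asymmetric networks were left open in [1].

Section II gives the model. Section III analyzes PEbT, Section IV proves the lower bounds, and Section V contains the extensions. Section VI compares the constants and Section VII concludes.

### D. Notation

We write $x^+=\max(x,0)$. The standard normal density and distribution function are $\varphi$ and $\Phi$, and $Z,Z'$ are independent standard normal variables. Asymptotic notation refers to $M\to\infty$ with the design parameters fixed.

## II. System Model

We use the model of [1]. Node $i\in\{1,\dots,M\}$ observes

$$X_i(k+1)=X_i(k)+W_i(k),\qquad X_i(0)=0,$$

where the $W_i(k)\sim\mathcal N(0,\sigma^2)$ are independent. Let $A_i(k)=1$ if node $i$ transmits its current sample in slot $k$, and $A_i(k)=0$ otherwise. After the slot, all nodes learn the collision indicator $c(k)=\mathbf 1\{\sum_iA_i(k)\ge2\}$. The delivery indicator is $d_i(k)=A_i(k)(1-c(k))$.

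A policy is *decentralized* if $A_i(k)$ is a measurable function of $X_i(0),\dots,X_i(k)$, the past feedback, and an independent private random seed. The function may depend on $i$, $k$ and $M$.

Except in Proposition 2, the receiver uses the last-sample estimator of [1, Eq. (5)]. Thus $\hat X_i(k)$ is the last sample delivered by node $i$ before slot $k$, or $0$ if there is none. The error $\Delta_i=X_i-\hat X_i$ satisfies

$$\Delta_i(k+1)=(1-d_i(k))\Delta_i(k)+W_i(k). \tag{2}$$

The NAEE of a policy is

$$L(M)=\limsup_{K\to\infty}L_K,\qquad L_K=\frac1{M^2K}\sum_{i=1}^M\sum_{k=1}^K\mathbb E[\Delta_i(k)^2].$$

Its infimum over decentralized policies is $L^*(M)$. Our upper bounds also hold for the minimum mean square error estimator, which can only do better.

## III. Periodic Error-based Thinning

### A. The Policy

The parameters are an activation probability $p\in(0,1)$, a group size $N\ge2$, and a splitting rule $a(n)\in\{1,\dots,n-1\}$. They determine two constants $b$ and $C$, defined in Section III-B.

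Divide the nodes into $\lceil M/m\rceil$ blocks of at most $m=\lceil\sqrt M\rceil$ nodes. The blocks take turns on the channel. Each receives a *window* of $w$ consecutive slots once every $T$ slots, where

$$w=\lceil pm/C+m^{3/4}\rceil,\qquad T=\lceil M/m\rceil\,w. \tag{3}$$

To *test* a group of nodes is to spend one slot in which exactly its active members transmit. A group is *served* when it is tested without a collision.

The procedure Split applies to a group of $n$ nodes known to contain at least two active nodes. Call its first $a(n)$ nodes the front and the others the rear.

1. Test the front. If it collides, apply Split to the front and leave the rear unserved.
2. Otherwise test the rear. If it collides, apply Split to the rear.

A *round* tests the first $N$ unserved nodes of the block and applies Split if they collide.

> **Algorithm 1 (PEbT).** Each node keeps a reference value $V_i$, initially $0$. In each window of its block:
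>
> **Step 1.** At the first slot $k$, node $i$ checks whether $|X_i(k)-V_i|\ge b\sigma\sqrt T$. If so, it is active for this window and sets $V_i=X_i(k)$. All nodes of the block start unserved.
>
> **Step 2.** Run rounds while at least $N$ nodes are unserved. Then test the remaining nodes one at a time.
>
> **Step 3.** Stop when the window ends. Spare slots stay idle, and undelivered activations are discarded.

Every node can follow the schedule from $c(\cdot)$ alone. The reference is updated whether or not the packet is delivered. Hence the activation processes of different nodes are exactly independent.

**Remark 1.** Anonymous nodes that know $M$ can acquire labels from the same feedback. They repeat frames of $M$ slots, each node choosing one slot uniformly, until a frame has no collision. This is a one-time cost with finite moments for each $M$.

### B. Preliminaries

Let $S_n$ be a random walk with standard normal steps and $S_0=0$, and let $\tau=\min\{n:|S_n|\ge b\}$. The mean of $\tau$ increases continuously from $1$ to $\infty$ as $b$ ranges over $(0,\infty)$. We define $b$ by $\mathbb E[\tau]=1/p$.

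Since $\tau$ has a geometric tail, optional stopping gives

$$\mathbb E[S_\tau^2]=\frac1p,\qquad \mathbb E[S_\tau^4]=\mathbb E\sum_{n=0}^{\tau-1}(6S_n^2+3). \tag{4}$$

The cost of checking periodically is measured by $\kappa(p)=p^2\,\mathbb E[S_\tau^4]$, which would equal $1$ without overshoot.

**Lemma 1.** *We have $\kappa(1/25)<1.04912$ and $\kappa(1/50)<1.02372$.*

*Proof.* See Appendix A. ∎

Let $Q_n=1-(1-p)^{n-1}(1+(n-1)p)$ be the probability of at least two active nodes among $n$ independent Bernoulli$(p)$ nodes. Set $F_1=R_1=0$. For $n\ge2$ and $a=a(n)$, define

$$\begin{aligned}F_n&=2Q_n-Q_a+F_a+(1-Q_a)F_{n-a},\\ R_n&=(n-a)Q_a+R_a+(1-Q_a)R_{n-a}.\end{aligned} \tag{5}$$

The throughput of the procedure is

$$C=\frac{p\,(N-R_N)}{1+F_N}. \tag{6}$$

A window is *complete* if all nodes of the block are served in it.

**Lemma 2.** *If the activity indicators of a block are i.i.d. Bernoulli$(p)$, its window is incomplete with probability at most $1/M$, for all large $M$.*

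*Proof.* See Appendix B. ∎

### C. The Limiting NAEE

**Lemma 3.** *Suppose a block of at most $m$ nodes runs Algorithm 1 with a window of $w$ slots every $T$ slots, where $T=\Theta(M)$. Then, uniformly over such blocks and their nodes,*

$$\limsup_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E[\Delta_i(k)^2]=\frac{\kappa(p)\,T}{6p}\,\sigma^2+o(M).$$

*Proof.* See Appendix C. The error $X_i-V_i$ is regenerative, and (4) gives its mean square exactly. The appendix shows that delays inside a window and incomplete windows contribute only $o(M)$. ∎

By (3), $T/M\to p/C$. This gives the counterpart of (1).

**Proposition 1.** *For fixed $p$, $N$ and $a(\cdot)$,*

$$\lim_{M\to\infty}L^{\rm PEbT}(M)=\frac{\kappa(p)}{6C}\,\sigma^2 .$$

### D. Choosing the Parameters

**Theorem 1.** *Let $p=1/25$ and $N=28$, and let $a(n)$ be the integer nearest to $4n/7$. Then*

$$\lim_{M\to\infty}L^{\rm PEbT}(M)<0.3635\,\sigma^2<\tfrac4{11}\sigma^2 .$$

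*Proof.* Table I lists the rational numbers produced by (5), rounded to six decimals.

**Table I. Binary feedback, $p=1/25$.**

| $n$ | $a(n)$ | $Q_n$ | $F_n$ | $R_n$ |
|---|---|---|---|---|
| 2 | 1 | 0.001600 | 0.003200 | 0 |
| 3 | 2 | 0.004672 | 0.010944 | 0.001600 |
| 4 | 2 | 0.009096 | 0.022986 | 0.003200 |
| 5 | 3 | 0.014758 | 0.038973 | 0.010944 |
| 7 | 4 | 0.029380 | 0.083496 | 0.032072 |
| 9 | 5 | 0.047766 | 0.142394 | 0.073129 |
| 12 | 7 | 0.080935 | 0.253814 | 0.189597 |
| 16 | 9 | 0.132662 | 0.439459 | 0.438030 |
| 28 | 16 | 0.309145 | 1.145231 | 2.194415 |

Hence

$$C>\frac{28-2.1945}{25\times2.1453}>0.4811 .$$

By Lemma 1 and Proposition 1, the limit is less than $1.04912\,\sigma^2/2.8866<0.3635\,\sigma^2$. ∎

**Remark 2.** The following heuristic explains the gain and is not used in any proof. Overshoot costs a relative amount of order $p$. A node cannot collide with itself, which saves a relative amount of order $p$ at each of about $\log(1/p)$ splitting levels. So a small positive $p$ should beat the Poisson limit $p\to0$.

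## IV. Lower Bounds for Decentralized Policies

A bound on Poisson capacity does not directly bound the NAEE. Round robin has throughput one, and a general policy may mix scheduling, contention and signalling through collisions. We therefore weight each delivery by its usefulness and bound the weighted throughput.

The results of this section also hold with *ternary feedback*, in which all nodes learn whether a slot was idle, successful or a collision. Up to and including Theorem 2, node $i$ may have its own variance $\sigma_i^2>0$.

### A. A Genie

Following Molle [10], a genie reads out $A_1(k),A_2(k),\dots$ after slot $k$. It stops after the second transmitter, or after node $M$ if fewer than two transmit. Let $\mathcal G_k$ be generated by the announcements before slot $k$. They determine all past feedback and deliveries. Let $\omega_i$ consist of the noise sequence and seed of node $i$.

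**Lemma 4.** *Given $\mathcal G_k$, the $\omega_i$ are independent, and $(\Delta_i(k),A_i(k))$ is a function of $\omega_i$.*

*Proof.* Fix a sequence of announcements. It fixes the feedback, and with the feedback fixed, the actions and errors of node $i$ are functions of $\omega_i$. By induction on time, the sequence occurs exactly when each node, given that feedback, takes the actions announced for it. This event is a product of events for the individual $\omega_i$. ∎

### B. Weighted Throughput

Fix scales $\beta_i>0$, and define

$$\xi_i(k)=-\cos\frac{\pi\Delta_i(k)}{\beta_i},\qquad z_i(k)=\mathbb E[\xi_i(k)\mid\mathcal G_k],\qquad \Psi(k)=\frac5{16}\sum_iz_i(k)^+ .$$

A delivery has weight $(1+\xi_i)/2$, which is $0$ at zero error and $1$ at error $\pm\beta_i$. The potential $\Psi$ credits nodes known to be likely to have a large weight. We use a cosine because adding Gaussian noise only shrinks its mean, so waiting cannot increase $\Psi$.

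**Lemma 5.** *For every decentralized policy and every $k$,*

$$\mathbb E\Big[\sum_id_i(k)\frac{1+\xi_i(k)}2+\Psi(k+1)-\Psi(k)\Big]\le\frac{11}{16}.$$

*Proof.* See Appendix D. ∎

**Theorem 2.** *With the last-sample estimator and binary or ternary feedback, every decentralized policy satisfies, for every $M$,*

$$\liminf_{K\to\infty}L_K\ge\frac8{33}\Big(\frac1M\sum_i\sigma_i\Big)^2 .$$

*In particular, $L^*(M)\ge\frac8{33}\sigma^2$ when the variances are equal.*

*Proof.* For all real $u$,

$$2u^2-u^4\le\frac{1-\cos\pi u}2\le1. \tag{7}$$

The first inequality is equivalent to $|\cos(\pi u/2)|\le|1-u^2|$. For $|u|\le1$, this follows from $\cos(\pi u/2)=\prod_{j\ge1}(1-u^2/(2j-1)^2)$. For $|u|>1$, it follows from $|\cos(\pi u/2)|\le\frac\pi2(|u|-1)\le u^2-1$.

Put $\rho=11/16$, $\theta=\sum_i\sigma_i/\rho$ and $\beta_i^2=\theta\sigma_i$. Let $v_i(x)=2(x/\beta_i)^2-(x/\beta_i)^4$. For fixed $x$,

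$$\mathbb E\,v_i(x+W_i(k))=v_i(x)+\frac{2\sigma_i}\theta-\frac{6x^2+3\sigma_i^2}{\theta^2}.$$

Apply this with $x=(1-d_i(k))\Delta_i(k)$, which is independent of $W_i(k)$. By (2) and $v_i(0)=0$,

$$\frac{2\sigma_i}\theta-\frac{6\,\mathbb E[\Delta_i(k+1)^2]}{\theta^2}\le\mathbb E\big[v_i(\Delta_i(k+1))-v_i(\Delta_i(k))+d_i(k)v_i(\Delta_i(k))\big].$$

All expectations are finite because $|\Delta_i(k)|\le\sum_{j<k}|W_i(j)|$.

Sum over $i$ and $0\le k<K$. The telescoping terms total at most $M$, since $v_i\le1$. By (7), Lemma 5 and $\Psi(0)=0\le\Psi(K)$, the delivery terms total at most $\rho K$. Therefore

$$2\rho-\frac{6M^2L_K}{\theta^2}\le\rho+\frac MK .$$

Let $K\to\infty$ and note that $1/(6\rho)=8/33$. ∎

Since $\frac4{11}=\frac32\cdot\frac8{33}$, Theorems 1 and 2 give

$$\limsup_{M\to\infty}\frac{L^{\rm PEbT}(M)}{L^*(M)}<\frac32 .$$

### C. Arbitrary Estimators

A more elaborate receiver can learn from silence and collisions. This can improve the NAEE by at most a constant factor.

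**Proposition 2.** *Let the variances be equal. Allow a packet to carry any real-valued function of its sender's information. Allow the receiver to use any function of the past slot outcomes, delivered packets and their senders' labels. Then every decentralized policy has $L(M)\ge\sigma^2/16$.*

*Proof.* See Appendix E. ∎

## V. Ternary Feedback and Asymmetric Networks

### A. Ternary Feedback

If the front is idle during Split, the rear must contain two active nodes. With ternary feedback we skip its test and apply Split to it directly, as in [6], [7].

**Theorem 3.** *With ternary feedback and this modification, the parameters $p=1/50$, $N=64$ and $a(n)=\lfloor n/2\rfloor$ give*

$$\lim_{M\to\infty}L^{\rm PEbT}(M)<0.3406\,\sigma^2 .$$

*Proof.* The skipped test subtracts $(1-p)^aQ_{n-a}$ from the right side of the recursion for $F_n$ in (5). The recursion for $R_n$ is unchanged. Appendix B covers this variant, and Appendix C uses the access procedure only through Lemma 2. So Proposition 1 holds with the new value of $C$.

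**Table II. Ternary feedback, $p=1/50$.**

| $n$ | $Q_n$ | $F_n$ | $R_n$ |
|---|---|---|---|
| 2 | 0.000400 | 0.000800 | 0 |
| 4 | 0.002336 | 0.005488 | 0.000800 |
| 8 | 0.010337 | 0.027146 | 0.010944 |
| 16 | 0.039860 | 0.114601 | 0.104470 |
| 32 | 0.133989 | 0.423902 | 0.842539 |
| 64 | 0.367077 | 1.320975 | 5.859837 |

Table II and (6) give $C>0.50099$. By Lemma 1, the limit is less than $1.02372\,\sigma^2/3.00594<0.3406\,\sigma^2$. ∎

### B. Asymmetric Networks

**Theorem 4.** *Suppose there is a fixed number of classes. Class $j$ has increment variance $\sigma_j^2>0$ and contains a fraction of the nodes tending to $\alpha_j>0$. Let $\bar\sigma=\sum_j\alpha_j\sigma_j$. With binary feedback and the last-sample estimator,*

$$\tfrac8{33}\bar\sigma^2\le\liminf_{M\to\infty}L^*(M)\le\limsup_{M\to\infty}L^*(M)<0.3635\,\bar\sigma^2 .$$

*Proof.* The lower bound is Theorem 2.

For the upper bound, use the parameters of Theorem 1 and form the blocks within classes. Give class $j$ a fixed set of $n_j\ge1$ windows out of every $n=\sum_jn_j$. Add empty blocks until its number of blocks $B_j$ is a multiple of $n_j$, and serve these blocks cyclically.

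Each block of class $j$ then has period exactly $T_j=B_jw/s_j$, where $s_j=n_j/n$, and uses the threshold $b\sigma_j\sqrt{T_j}$. Since $T_j/M\to\alpha_jp/(Cs_j)$, Lemma 3 bounds the limiting NAEE by

$$\frac{\kappa(p)}{6C}\sum_j\frac{\alpha_j^2\sigma_j^2}{s_j}.$$

The sum equals $\bar\sigma^2$ at $s_j=\alpha_j\sigma_j/\bar\sigma$. The inequality in Theorem 1 is strict, so a close enough rational choice of the $s_j$ suffices. ∎

## VI. Numerical Comparison

Table III collects the limiting values of NAEE$/\sigma^2$ for equal variances and the last-sample estimator. Entries marked $\approx$ come from the approximation (1).

**Table III. Comparison of constants.**

| Policy or bound | Binary feedback | Ternary feedback |
|---|---|---|
| Round robin | $0.5$ | $0.5$ |
| EbT with slotted ALOHA [1] | $\approx0.4530$ | $\approx0.4530$ |
| Formula (1) with the throughputs of [8], [9] | $\approx0.3709$ | $\approx0.3417$ |
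| **PEbT (Theorems 1 and 3)** | $<0.3635$ | $<0.3406$ |
| **Every decentralized policy (Theorem 2)** | $\ge0.2424$ | $\ge0.2424$ |

With binary feedback, PEbT improves on [1] by about 20%. Most of this gain comes from replacing ALOHA by splitting. To match our bounds through (1), however, one would need Poisson throughputs above $0.458$ and $0.489$, respectively. We do not claim that such throughputs are impossible.

Our upper bounds are asymptotic. The window margin in (3) was chosen for a short proof and is not tuned for moderate $M$.

## VII. Conclusion and Future Work

With binary feedback and the last-sample estimator, the optimal NAEE for large $M$ lies between $\frac8{33}\sigma^2$ and $0.3635\sigma^2$. The upper bound comes from periodic checks followed by splitting on labels. The lower bound shows that no decentralized policy with this estimator approaches $\sigma^2/6$, the value of (1) at throughput one.

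The exact constant is open. So are the gain available from receivers that interpret collisions, and the best constant on channels with erasures.

## Appendix A: Proof of Lemma 1

Assume $1/p\ge25$. Let $U=S_\tau^2-b^2$ and $u=\mathbb E[U]=1/p-b^2$. By (4), $\kappa(p)=1+p^2\operatorname{Var}(U)$.

**Step 1: $b>4$.** Given $\tau$, $S_{\tau-1}$ and the side of exit, the overshoot $|S_\tau|-b$ has the law of $Z-d$ given $Z\ge d$, for some $d>0$. Its density is proportional to $e^{-dr}\varphi(r)$ on $r\ge0$, so it is stochastically smaller than $|Z|$. Hence $25\le b^2+1.6b+1$, which forces $b>4$.

**Step 2: comparison of exit laws.** The chain $|S_n|$ has transition density

$$P(x,s)=\varphi(s-x)+\varphi(s+x)=2\varphi(s)e^{-x^2/2}\cosh(xs),\qquad x,s\ge0 .$$

For $x'>x$, the ratio $P(x',s)/P(x,s)$ is nondecreasing in $s$.

Write $\mu\preceq\nu$ if $\mu$ has a nonincreasing density with respect to $\nu$. A kernel with this ratio property preserves the order: $\mu\preceq\nu$ implies $\mu P\preceq\nu P$ (the basic composition formula [16]). The ratio property also gives $\delta_0P\preceq\nu P$ for every nonzero finite $\nu$. The order is transitive. It is preserved by restricting both measures to an interval, and by summing measures on the left.

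Let $\nu_n$ be the law of $|S_n|$ on the event $\{\tau>n\}$. Thus $\nu_0=\delta_0$ and $\nu_{n+1}=(\nu_nP)|_{[0,b)}$.

Let $\ell$ be Lebesgue measure on $[0,b)$ and put $g=(\ell P)|_{[0,b)}$. The density of $g$ is $\Phi(b-x)-\Phi(-b-x)$, which is decreasing, so $g\preceq\ell$. By induction, $\nu_n\preceq g$ for all $n\ge1$.

The law of $|S_\tau|$ is $\sum_{n\ge0}(\nu_nP)|_{[b,\infty)}$. Hence the overshoot has density $h(r)f_*(r)$, where $h$ is nonincreasing and

$$f_*(r)=(gP)(b+r)=\int_0^{2b}\big[\Phi(t)-\Phi(t-2b)\big]\varphi(t+r)\,dt .$$

Put $y(r)=2br+r^2$, the value of $U$ at overshoot $r$. Under the probability measure proportional to $yf_*$, the increasing function $y$ and the nonincreasing function $h$ have nonpositive covariance. Therefore

$$\frac{\mathbb E[U^2]}{\mathbb E[U]}\le\frac{\int_0^\infty y^2f_*}{\int_0^\infty yf_*}. \tag{8}$$

**Step 3: evaluating the bound.** Let $f(r)=\int_0^\infty\Phi(t)\varphi(t+r)\,dt$. Since $1\le2\Phi(t-2b)$ for $t\ge2b$,

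$$0\le f(r)-f_*(r)\le2\int_{\mathbb R}\Phi(t-2b)\varphi(t+r)\,dt=2\Phi\Big(-\frac{2b+r}{\sqrt2}\Big)\le e^{-b^2-br}.$$

It follows that $\int_0^\infty y(f-f_*)\le e^{-b^2}(2/b+2/b^3)<10^{-7}$.

Fubini's theorem gives

$$m_j:=\int_0^\infty r^jf(r)\,dr=\frac1{j+1}\,\mathbb E\Big[\big((Z-(Z')^+)^+\big)^{j+1}\Big].$$

Split according to the sign of $Z'$, and use polar coordinates on $\{Z>Z'>0\}$. With $l=j+1$,

$$l\,m_j=\frac12\mathbb E[(Z^+)^l]+\frac{2^l\,\Gamma(1+l/2)}{2\pi}\int_0^{\pi/4}\sin^l\vartheta\,d\vartheta .$$

Thus

$$m_1=\frac14-\frac1{4\pi},\quad m_2=\frac{4\sqrt2-3}{6\sqrt{2\pi}},\quad m_3=\frac9{16}-\frac1\pi,\quad m_4=\frac{32\sqrt2-35}{10\sqrt{2\pi}}.$$

The right side of (8) is at most

$$\frac{4m_2b^2+4m_3b+m_4}{2m_1b+m_2-10^{-7}}\le\frac{0.7067b^2+0.9768b+0.4092}{0.3408b+0.1766}\le2.074b+1.86 .$$

The last inequality follows by cross-multiplying and using $b>4$. Hence

$$\operatorname{Var}(U)\le u\,(2.074b+1.86-u).$$

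**Step 4: the two values of $p$.** For $p=1/25$, use $b\le(b^2+4.5^2)/9=(45.25-u)/9$. Then

$$\operatorname{Var}(U)\le u(12.288-1.23u)\le\frac{12.288^2}{4.92}<30.7 .$$

For $p=1/50$, use $b\le(b^2+6.5^2)/13=(92.25-u)/13$. Then

$$\operatorname{Var}(U)\le u(16.578-1.1595u)\le\frac{16.578^2}{4.638}<59.3 .$$

Dividing by $625$ and $2500$, respectively, proves the lemma. ∎

## Appendix B: Proof of Lemma 2

**Means.** Apply Split to $n$ i.i.d. Bernoulli$(p)$ nodes if at least two are active. We claim that $F_n$ is the mean number of slots it uses and $R_n$ is the mean number of nodes it leaves unserved. Both counts are taken to be zero if Split is not applied.

The front is tested with probability $Q_n$, and the rear with probability $Q_n-Q_a$. Split is applied to the front exactly when the front has at least two active nodes, and then the $n-a$ rear nodes stay unserved. It is applied to the rear exactly when the front has at most one active node and the rear has at least two. Front and rear are independent, so (5) follows.

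A round therefore uses $1+F_N$ slots and serves $N-R_N$ nodes on average.

**Independence of rounds.** The groups to which Split is applied in one round are nested, and the last of them is completely served. So a given feedback sequence for the round occurs exactly when two conditions hold:

- each of its collision-free tests has the recorded outcome;
- the last group passed to Split, if any, has at least two active nodes.

Both conditions concern served nodes only. Given the feedback, the unserved nodes are therefore still i.i.d. Bernoulli$(p)$. The same argument applies to the ternary variant.

**Concentration.** Extend the block to an infinite i.i.d. list. The pairs (slots used, nodes served) of successive rounds are then i.i.d. and bounded.

Let $r=\lceil(m+m^{2/3})/(N-R_N)\rceil$. By Hoeffding's inequality, except with probability $e^{-\Omega(m^{1/3})}$, the first $r$ rounds serve at least $m$ nodes and use at most

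$$r(1+F_N)+m^{2/3}=pm/C+O(m^{2/3})$$

slots. On this event, the actual block needs an initial portion of these rounds and fewer than $N$ individual tests. For large $M$ these fit in $w$ slots, and the exceptional probability is below $1/M$. ∎

## Appendix C: Proof of Lemma 3

Take $\sigma=1$, fix a node, and drop its index. Its checks occur at times $t_n=t_0+nT$, with $0\le t_0<T$. Let $V(k)$ be the reference after any update in slot $k$, and put $\Delta^\circ=X-V$.

**Step 1: the reference error.** The sequence $Y_n=\Delta^\circ(t_n)/\sqrt T$ is a Markov chain on $(-b,b)$. It moves from $y$ to $(y+Z)\mathbf 1\{|y+Z|<b\}$. For $n\ge1$, almost surely, the node is active at check $n$ exactly when $Y_n=0$.

From every state, the chain jumps to $0$ with probability at least $\delta=\Phi(-b)$. By coupling at $0$, its law after $n$ steps is within total variation distance $(1-\delta)^n$ of its stationary law $\mu$, whatever the initial state. The cycle formula for $\mu$ and (4) give

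$$\mu(\{0\})=p,\qquad\int y^2\,d\mu=p\,\mathbb E\sum_{n<\tau}S_n^2=\frac{\kappa(p)}{6p}-\frac12 .$$

For $0\le j<T$, we have $\mathbb E[\Delta^\circ(t_n+j)^2]=T\,\mathbb E[Y_n^2]+j$. Hence

$$\lim_{K\to\infty}\frac1K\sum_{k=1}^K\mathbb E[\Delta^\circ(k)^2]=\frac{\kappa(p)T}{6p}-\frac12 . \tag{9}$$

**Step 2: complete windows.** Choose $n_0=O(\log M)$ with $m(1-\delta)^{n_0}\le1/M$. The chains of different nodes are independent. So, given the block's history up to one check, its activity vector at any check at least $n_0$ frames later is within total variation distance $1/M$ of an i.i.d. Bernoulli$(p)$ vector.

Completeness depends only on this vector. By Lemma 2, the later window is incomplete with conditional probability at most $2/M$. For large $M$, our node delivers in that window with conditional probability at least $p-2/M\ge p/2$.

**Step 3: fourth moments.** Let $H(k)\le k$ be the age of the receiver's sample. An interval of $(jn_0+2)T$ slots contains at least $jn_0+1$ whole windows of the block. Applying Step 2 $j$ times gives

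$$\Pr\big(H(k)>(jn_0+2)T\big)\le(1-p/2)^j .$$

Let $D(k,h)$ be the maximum minus the minimum of $X$ over the times $(k-h)^+,\dots,k$. Doob's inequality gives $\mathbb E[D(k,h)^8]=O(h^4)$. Since $|\Delta(k)|\le D(k,H(k))$, the Cauchy–Schwarz inequality yields

$$\mathbb E[\Delta(k)^4]\le\sum_{j\ge0}O\big((j+1)^2n_0^2T^2\big)(1-p/2)^{j/2}=O(n_0^2T^2).$$

Also $|\Delta^\circ(k)|\le b\sqrt T+D(k,T)$. Thus, uniformly in $k$,

$$\mathbb E[(\Delta(k)-\Delta^\circ(k))^4]=O(n_0^2T^2). \tag{10}$$

**Step 4: comparison.** Let $n\ge2n_0$ and $t_n+w\le k<t_{n+1}$. Let $G$ be the event that windows $n-n_0+1,\dots,n$ are all complete and that the node is active in at least one of them. Then

$$\Pr(G^c)\le 2n_0/M+(1-\delta)^{n_0}\le3n_0/M .$$

On $G$, the values $V(k)$ and $\hat X(k)$ are samples of $X$ from the same one of these windows. Therefore, on $G$,

$$(\Delta(k)-\Delta^\circ(k))^2\le\sum_{l=n-n_0+1}^nD(t_l+w,w)^2 .$$

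The right side has mean $O(n_0w)$. By (10) and the Cauchy–Schwarz inequality, $G^c$ contributes $O(n_0T\sqrt{n_0/M})$.

The slots inside the block's own windows form a fraction $w/T$ of all slots. By (10), they contribute $O(n_0w)$ to the time average.

Since $w=O(\sqrt M)$, the long-run average of $\mathbb E[(\Delta-\Delta^\circ)^2]$ is $o(M)$. The lemma follows from (9) and the triangle inequality in $L^2$. ∎

## Appendix D: Proof of Lemma 5

Let $\gamma=5/16$. Condition on $\mathcal G_k$ and drop the time index. Define

$$p_i=\Pr(A_i=1),\qquad x_i=\mathbb E[\xi_iA_i],\qquad y_i=\mathbb E[\xi_i(1-A_i)].$$

Then $|x_i|\le p_i$, $|y_i|\le1-p_i$ and $z_i=x_i+y_i$.

Let $\tilde z_i=\mathbb E[-\cos(\pi(1-d_i)\Delta_i/\beta_i)\mid\mathcal G_{k+1}]$. The increment $W_i(k)$ is independent of all actions and errors up to slot $k$. Hence

$$z_i(k+1)=e^{-\pi^2\sigma_i^2/(2\beta_i^2)}\,\tilde z_i,$$

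and so $z_i(k+1)^+\le\tilde z_i^+$. It suffices to bound $\sum_i\mathbb E[J_i]$, where

$$J_i=d_i\frac{1+\xi_i}2+\gamma(\tilde z_i^+-z_i^+).$$

Condition further on the actions of the nodes other than $i$. By Lemma 4, these are independent of $\omega_i$. The new announcement changes the law of $\omega_i$ only by revealing $A_i$, when it does so. There are three cases.

*(i) At least two nodes with smaller labels transmit.* Then $A_i$ is not announced and $d_i=0$. So $\tilde z_i=z_i$ and $J_i=0$.

*(ii) Some other node transmits, but (i) fails.* Then $A_i$ is announced and $d_i=0$. The conditional mean of $J_i$ is

$$\gamma\big(x_i^++y_i^+-(x_i+y_i)^+\big)\le\gamma|x_i|\le\gamma p_i .$$

*(iii) No other node transmits.* Then $A_i$ is announced and $d_i=A_i$. After a delivery, $\tilde z_i=-1$. The conditional mean of $J_i$ is

$$\frac{p_i+x_i}2+\gamma\big(y_i^+-(x_i+y_i)^+\big).$$

This is nondecreasing in $x_i$ because $\gamma\le1/2$. At $x_i=p_i$, it is nonincreasing in $y_i$. Taking $y_i=p_i-1$ bounds it by $p_i-\gamma(2p_i-1)^+$.

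Let $P_c$ be the collision probability. In a collision, exactly two nodes both transmit and fall under case (ii). Otherwise none does. So $\sum_ip_i\Pr(\text{case (ii) for }i)=2P_c$, and

$$\sum_i\mathbb E[J_i]\le\Lambda(p_1,\dots,p_M):=\sum_i\big(p_i-\gamma(2p_i-1)^+\big)\prod_{j\ne i}(1-p_j)+2\gamma P_c .$$

In each variable separately, $\Lambda$ is affine on $[0,\frac12]$ and on $[\frac12,1]$. Its maximum is therefore attained on $\{0,\frac12,1\}^M$.

If some $p_i=1$, then $\Lambda=(1-\gamma)(1-P_c)+2\gamma P_c\le11/16$.

Otherwise, let $n$ of the variables equal $\frac12$ and the rest equal $0$. Then

$$\Lambda=\frac n{2^n}+\frac58\Big(1-\frac{n+1}{2^n}\Big)=\frac58+\frac{3n-5}{8\cdot2^n}\le\frac{11}{16},$$

because $3n-5\le2^{n-1}$ for every integer $n\ge0$. ∎

## Appendix E: Proof of Proposition 2

Let the genie also announce each delivered packet. Given the earlier announcements, the packet is a function of a single $\omega_i$. Conditioning on it therefore preserves the independence of the $\omega_i$. The estimate $\hat X_i(k)$ is now $\mathcal G_k$-measurable.

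Choose $\eta$ with $\eta^2\sigma^2/2=8/M$, and put

$$\zeta_i(k)=\big|\mathbb E[e^{\sqrt{-1}\,\eta X_i(k)}\mid\mathcal G_k]\big| .$$

Condition on $\mathcal G_k$ and on the other nodes' actions, as in Appendix D. If $A_i(k)$ is not announced, the announcement leaves this modulus unchanged. If it is announced, the mean of the updated modulus is at most

$$p_i+\big|\mathbb E[e^{\sqrt{-1}\,\eta X_i(k)}(1-A_i(k))\mid\mathcal G_k]\big|\le\zeta_i(k)+2p_i .$$

At most two transmitters are announced per slot, so the sum over nodes increases by at most $4$ in mean. The next increment multiplies each modulus by $e^{-8/M}$. Hence $s_k=\sum_i\mathbb E[\zeta_i(k)]$ satisfies $s_{k+1}\le e^{-8/M}(s_k+4)$, and

$$\limsup_{k\to\infty}s_k\le\frac4{e^{8/M}-1}\le\frac M2 .$$

On the other hand, $\zeta_i(k)\ge\mathbb E[\cos(\eta\Delta_i(k))\mid\mathcal G_k]$. Using $\cos x\ge1-x^2/2$,

$$s_k\ge M-\frac8{M\sigma^2}\sum_i\mathbb E[\Delta_i(k)^2].$$

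Therefore $\liminf_{k}\sum_i\mathbb E[\Delta_i(k)^2]\ge M^2\sigma^2/16$, which gives $L(M)\ge\sigma^2/16$. ∎
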